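# Maximizing quadratic programs over unitaries: the noise threshold for Birkhoff's theorem on quantum channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Q$ be a Hermitian quadratic form, of any signature, on the complex $d\times d$ matrices. We look for a unitary matrix at which $Q$ exceeds its Haar average by as much as possible. A randomized rounding of a semidefinite relaxation recovers, in expectation, a $(1-o(1))/\ln d$ fraction of the optimal gain as $d\to\infty$. This matches the integrality gap, including the leading constant.

The dual statement concerns the failure of Birkhoff's theorem for quantum channels. Let $\Delta$ be the completely depolarizing channel. Watrous proved that if $p\le 1/(d^2-1)$, then $p\Phi+(1-p)\Delta$ is a mixture of unitary channels for every unital channel $\Phi$. We prove that the largest such $p$ is $(1+o(1))/\ln d$.

For $d\ge10$ we also show that the mixtures of unitary channels contain a ball of constant relative radius around $\Delta$, within the unital channels. If the unitaries may also act on a maximally mixed bath of dimension $s$, the threshold becomes $\Theta(\min\{1,s/\ln d\})$.

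## 1. Introduction

Write $M_d$ for the complex $d\times d$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}X^*Y$. A Hermitian operator $Q$ on $M_d$ defines a quadratic form $Q(X)=\langle X,QX\rangle$. Our subject is the problem of maximizing

$$Q(U)-\mathbf E[Q(H)],\qquad \text{s.t. } U \text{ is unitary},\tag{1}$$

where $H$ is a Haar-random unitary. We call this problem MAXUQP, and its objective the *gain* of $U$.

The commutative model is MAXQP, in which a quadratic form with zero diagonal is maximized over $\{-1,1\}^n$. The zero diagonal makes the objective a gain over a random assignment. Charikar and Wirth [6] gave an $\Omega(1/\log n)$ approximation for MAXQP; see also [15, 20]. They noted a dual consequence: once its off-diagonal entries are divided by $O(\log n)$, every correlation matrix is realized by random signs. They ended by asking what their extension of Grothendieck's inequality might imply in functional analysis. We show that its matrix version measures how badly Birkhoff's theorem fails for quantum channels.

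The natural semidefinite relaxation of (1) replaces $U$ by a family of matrices:

$$\max\ \sum_k Q(K_k)-\mathbf E[Q(H)]\qquad\text{s.t. }\sum_k K_k^*K_k=\sum_k K_kK_k^*=I.\tag{2}$$

Put $\mathrm{Ad}_X(\rho)=X\rho X^*$. The constraints say that $\Phi=\sum_k\mathrm{Ad}_{K_k}$ is a *unital channel*, the quantum analogue of a doubly stochastic matrix. A convex combination of maps $\mathrm{Ad}_U$ with $U$ unitary is called *mixed-unitary*. These are the channels that can be explained by classical randomness. They are also exactly the channels that can be undone by measuring the environment [7].

A literal analogue of Birkhoff's theorem would say that every unital channel is mixed-unitary. This is false for all $d\ge3$ [13], although the two sets have the same affine hull [16]. An asymptotic version for tensor powers was proposed by Smolin, Verstraete and Winter [22] and refuted by Haagerup and Musat [9].

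Watrous [25] showed that noise restores the theorem. Let $\Delta(\rho)=\operatorname{tr}(\rho)I/d$, and for $p\in[0,1]$ write

$$\Phi_p=p\Phi+(1-p)\Delta .$$

Let $p(d)$ be the largest $p$ for which $\Phi_p$ is mixed-unitary for every unital channel $\Phi$ on $M_d$. Watrous proved that $p(d)\ge1/(d^2-1)$, which is the best general bound known to us. By duality, $p(d)$ is also the worst ratio of the optimum of (1) to that of (2).

Two earlier lines of work come close to (1). The noncommutative Grothendieck inequality of Pisier [21] and Haagerup [8], made algorithmic by Naor, Regev and Vidick [18], treats bilinear forms in two separate unitaries. It therefore controls the largest absolute value of the gain, which can be far greater than the largest gain.

Closer still, Nemirovski [19] studied indefinite quadratic forms on *contractions*, the matrices of operator norm at most one. So [23] proved that Gaussian rounding loses only $O(\log d)$ there. Bravyi, Gosset, König and Temme [3] applied this result to fermionic Hamiltonians.

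What is missing is the passage from a contraction to a unitary. In MAXQP the corresponding step is free, because independent rounding creates noise only on the diagonal. Rounding the singular values of a contraction independently creates variance up to $1$ in $d$ particular directions of $M_d$. The benchmark $H$ has variance only $1/d$ in every direction, and $Q$ may penalize the difference heavily. We need rounding procedures whose noise imitates that of $H$.

### 1.1. Our results

Our main result (Theorem 3) is that

$$p(d)=\frac{1+o(1)}{\ln d}\qquad\text{as } d\to\infty .$$

On $N$ qubits, the guaranteed weight of $\Phi$ thus rises from about $4^{-N}$ to about $1/(N\ln 2)$, and it can rise no further. The lower bound comes from a randomized polynomial-time algorithm for MAXUQP whose expected gain is at least a $(1-o(1))/\ln d$ fraction of the optimum (Theorem 1).

The new ingredients are two rounding procedures for contractions. One loses a constant factor and has exactly the right noise. The other preserves the mean and has nearly the right noise. The first pays for the error of the second.

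For $d\ge10$, the same tools give three results in which the logarithm disappears.

- A unital channel is mixed-unitary whenever all eigenvalues of its Choi matrix lie between $(1-10^{-4})/d$ and $(1+10^{-4})/d$ (Theorem 4). Watrous's theorem gives this with $1/(d^2-1)$ in place of $10^{-4}$.
- For every unital channel $\Phi$, the channel $\Phi_p$ is within diamond distance $O(e^{-1/(512p)})$ of a mixed-unitary channel. The order $1/p$ of the exponent is optimal (Theorem 5).
- If the unitaries may also act on a maximally mixed bath of dimension $s$, the threshold is $\Theta(\min\{1,s/\ln d\})$ (Theorem 6). So about $\log\log d$ extra qubits are necessary and sufficient for a constant threshold.

Finally, Naor, Regev and Vidick [18] suggested extending the noncommutative Grothendieck inequality to non-bipartite graphs. For a sum of bilinear terms in distinct pairs of $n$ orthogonal or unitary matrices, we obtain an $\Omega(1/\log n)$ approximation regardless of their dimension (Theorem 2).

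### 1.2. Organization

Section 2 contains the rounding procedures and the algorithm. Section 3 compares MAXUQP with MAXQP, constructs the gap example, and treats several matrices. The results on channels are in Section 4, and Section 5 lists open problems.

## 2. Maximizing quadratic programs over unitaries

In this section and in Section 4 we assume that $d\ge10$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Gaussian matrices are centered and, unless stated otherwise, circularly symmetric. We ignore numerical precision in solving semidefinite programs and in sampling.

The *covariance* of a random matrix $X$ is the operator $C$ on $M_d$ with $\langle B,CB\rangle=\mathbf E|\langle B,X\rangle|^2$; we do not subtract the mean. It is the Choi matrix $C_\Psi$ of the map $\Psi=\mathbf E[\mathrm{Ad}_X]$. The correspondence $\Psi\mapsto C_\Psi$ extends to a linear bijection between Hermiticity-preserving maps and Hermitian operators on $M_d$. We put $Q(\Psi)=\operatorname{tr}(QC_\Psi)$, so that $Q(\mathrm{Ad}_X)=Q(X)$. Note that $\mathbf E[\mathrm{Ad}_H]=\Delta$ and $C_\Delta=I/d$.

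Define a projection on maps by

$$\Pi(\Psi)=(\mathrm{id}-\Delta)\circ\Psi\circ(\mathrm{id}-\Delta).$$

For a unital channel, $\Pi(\Phi)=\Phi-\Delta$. Call $Q$ *balanced* if $Q(\Pi(\Psi))=Q(\Psi)$ for all $\Psi$. This is our version of the zero diagonal.

Replacing $Q$ by $Q\circ\Pi$ changes neither (1) nor (2), so we assume that $Q$ is balanced. Then $\operatorname{tr}Q=0$, and the gain of $U$ is $Q(U)$. Let $\mathsf{OPT}$ denote the largest gain.

It is convenient to relax (2) further. Call a family $\{K_k\}$ *subunital* if $\sum K_k^*K_k\preceq I$ and $\sum K_kK_k^*\preceq I$, and let

$$\mathsf{SDP}=\max\Big\{\sum_kQ(K_k):\ \{K_k\}\text{ is subunital}\Big\}.\tag{3}$$

This is a semidefinite program in the Choi matrix. Its value is at least that of (2), and hence at least $\mathsf{OPT}$.

Both rounding procedures use the Halmos dilation [11] of a square contraction $B$, which is the unitary matrix

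$$J(B)=\begin{bmatrix}B&(I-BB^*)^{1/2}\\ (I-B^*B)^{1/2}&-B^*\end{bmatrix}.$$

**Corner rounding.** Given a contraction $A\in M_d$, let $h=\lfloor d/2\rfloor$. Draw independent Haar unitaries $L,R$ of size $d$ and $W_1,W_2$ of size $d-h$. Let $B$ be the top left $h\times h$ corner of $L^*AR^*$, and output

$$U=L\,(I_h\oplus W_1)\,\big(J(B)\oplus I_{d-2h}\big)\,(I_h\oplus W_2)\,R.\tag{4}$$

**Möbius rounding.** Given $A$ with $\|A\|<1$, put $D_1=(I-AA^*)^{1/2}$ and $D_2=(I-A^*A)^{1/2}$. Draw a Haar unitary $H$, and output

$$U=A+D_1H(I+A^*H)^{-1}D_2.\tag{5}$$

This is the classical matrix Möbius map, familiar from characteristic functions of contractions [24]. To check that $U$ is unitary, take a vector $x$ and let $y=(I+A^*H)^{-1}D_2x$. Then $J(A)$ sends $(x,Hy)$ to $(Ux,y)$, so $\|Ux\|=\|x\|$.

**ApproxMaxUQP**

1. Find an optimal family $\{K_k\}$ for (3). Let $G=\sum_kg_kK_k$, with independent standard complex Gaussians $g_k$.
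2. Put $T=\sqrt{\ln d+3\ln\ln d}$ and $\eta=T^{-1/3}$. Let $A=(1-\eta)G/T$ if $\|G\|\le T$, and $A=0$ otherwise.
3. Obtain $U_1$ from $A$ by Möbius rounding.
4. Draw a Gaussian matrix $\tilde G$ with covariance $P_+/d$, where $P_+$ projects onto the positive eigenspace of $Q$. Let $\tilde A=\tilde G/7$ if $\|\tilde G\|\le7$, and $\tilde A=0$ otherwise.
5. Obtain $U_2$ from $\tilde A$ by corner rounding, and return the better of $U_1$ and $U_2$.

**Theorem 1** *For every balanced Hermitian form on $M_d$, the expected gain of the unitary returned by* ApproxMaxUQP *is at least $(1-o(1))\,\mathsf{SDP}/\ln d$. The $o(1)$ term depends only on $d$.*

We begin with two known norm estimates. The matching argument in part (a) is that of Haagerup and Thorbjørnsen [10] and Buchholz [5]. We include it because we will reuse it.

**Lemma 1** *(a) If $\{K_k\}$ is subunital and $G=\sum g_kK_k$, then $\mathbf{Pr}[\|G\|^2>t]\le d\,t\,e^{1-t}$ for all $t>1$.*

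*(b) If $Y$ is an $s\times s$ Gaussian matrix with covariance at most $I/s$, then $\mathbf{Pr}[\|Y\|>2u]\le e^{s(9-u^2)}$ for all $u>0$.*

**Proof:** (a) By Wick's formula, $\mathbf E[(GG^*)^q]$ is a sum of $q!$ terms, one for each matching of the factors $G$ to the factors $G^*$. Each term is the sum of

$$K_{k_1}K_{k_2}^*\cdots K_{k_{2q-1}}K_{k_{2q}}^*$$

over all indices that agree on matched positions.

Read this product from right to left, writing $K^\sharp$ for $K$ or $K^*$ as appropriate. At the first position of a pair, apply $x\mapsto\sum_kK_k^\sharp x\otimes e_k$, which stores the index in a new tensor factor. At the second position, apply $x\otimes e_k\mapsto K_k^\sharp x$, which removes that factor. Both operators are contractions because the family is subunital. So each term has norm at most $1$.

It follows that $\mathbf E\operatorname{tr}e^{\lambda GG^*}\le d/(1-\lambda)$ for $0\le\lambda<1$. Apply Markov's inequality with $\lambda=1-1/t$.

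(b) The unit sphere of $\mathbb C^s$ has a $1/4$-net of size at most $9^{2s}$, and $\|Y\|\le2\max|x^*Yy|$ over pairs $x,y$ from the net. For each pair, $\mathbf{Pr}[|x^*Yy|>u]\le e^{-su^2}$. Since $9^4<e^9$, a union bound finishes the proof. □

Next we show that discarding the samples of large norm costs little. A set $\mathcal C$ of covariances is *hereditary* if $0\preceq C'\preceq C\in\mathcal C$ implies $C'\in\mathcal C$. The Choi matrices of subunital families form such a set.

**Lemma 2** *Let $C$ maximize $\operatorname{tr}(QC)$ over a compact hereditary set $\mathcal C$, and call the maximum $M$. Let $G$ be Gaussian with covariance $C$, and suppose that $\mathbf{Pr}[\|G\|>T]\le\delta$, where $\delta>0$. Put $A=G/T$ if $\|G\|\le T$, and $A=0$ otherwise. Then*

$$\mathbf E[Q(A)]\ge(1-\sqrt{2\delta})\,M/T^2 .$$

**Proof:** Let $C'$ be the covariance of $G\,\mathbf 1[\|G\|>T]$. By Cauchy–Schwarz,

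$$\langle B,C'B\rangle\le\big(\delta\,\mathbf E|\langle B,G\rangle|^4\big)^{1/2}=\sqrt{2\delta}\,\langle B,CB\rangle .$$

So $C'/\sqrt{2\delta}\in\mathcal C$, and $\operatorname{tr}(QC')\le\sqrt{2\delta}\,M$. Finally, $T^2\,\mathbf E[Q(A)]=M-\operatorname{tr}(QC')$. □

The next lemma plays the role that independent rounding plays in MAXQP. It is an identity, with no error term.

**Lemma 3** *There is a number $c_d\ge1/32$ such that, for every contraction $A$, corner rounding satisfies*

$$\mathbf E[\mathrm{Ad}_U]=\Delta+c_d\,\Pi(\mathrm{Ad}_A).$$

*In particular, $\mathbf E[Q(U)]=c_d\,Q(A)$ for every balanced $Q$.*

**Proof:** Fix $L$ and $R$. Divide $J(B)\oplus I_{d-2h}$ into blocks according to $d=h+(d-h)$, and call them $B,J_{12},J_{21},J_{22}$. Then

$$L^*UR^*=\begin{bmatrix}B&J_{12}W_2\\ W_1J_{21}&W_1J_{22}W_2\end{bmatrix}.$$

The laws of $W_1$ and $W_2$ are separately invariant under multiplication by a phase. Hence $\mathbf E[x\bar y]=0$ for entries $x,y$ in different blocks.

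By the formula for second moments of Haar unitaries, the covariances of the three random blocks are linear functions of, respectively,

$$J_{12}J_{12}^*=I-BB^*,\qquad J_{21}^*J_{21}=I-B^*B,\qquad\|J_{22}\|_F^2=d-2h+\|B\|_F^2 .$$

The square roots have disappeared, and $B$ is linear in $A$. After averaging over $L$ and $R$, every entry of $\mathbf E[\mathrm{Ad}_U]$ is therefore a constant plus a linear combination of the products $A_{ij}\overline{A_{kl}}$. That is,

$$\mathbf E[\mathrm{Ad}_U]=\Psi_0+\Lambda(\mathrm{Ad}_A)$$

for a unital channel $\Psi_0$ and a linear operator $\Lambda$ on the space of all linear maps on $M_d$. The maps $\mathrm{Ad}_A$ span that space, so $\Lambda$ is unique.

For unitaries $X$ and $Y$, replacing $(A,L,R)$ by $(XAY,XL,RY)$ replaces $U$ by $XUY$. Taking $A=0$ and averaging over $X$ shows that $\Psi_0=\Delta$. It then follows that $\Lambda$ commutes with the action $\Psi\mapsto\mathrm{Ad}_X\circ\Psi\circ\mathrm{Ad}_Y$.

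Under unitary conjugation, $M_d$ splits into two irreducible parts, the scalars and the traceless matrices. So the space of maps splits into four pairwise inequivalent irreducible parts, and $\Pi$ is the projection onto one of them. The range of $\Lambda$ lies in that part, because $\mathbf E[\mathrm{Ad}_U]$ is always a unital channel. By Schur's lemma, $\Lambda=c_d\Pi$ for some scalar $c_d$.

To bound $c_d$, take $A=I$. As operators on $M_d$, the maps $\mathrm{Ad}_U$, $\Delta$ and $\Pi(\mathrm{id})$ have traces $|\operatorname{tr}U|^2$, $1$ and $d^2-1$. Also

$$\mathbf E[U\mid L,R]=L(I_h\oplus0)L^*\cdot R^*(I_h\oplus0)R,$$

so $\mathbf E[U]=(h/d)^2I$. Therefore

$$1+c_d(d^2-1)=\mathbf E|\operatorname{tr}U|^2\ge d^2(h/d)^4 .$$

For $d\ge10$ we have $h/d\ge5/11$, which gives $c_d\ge(5/11)^4-1/100>1/32$. □

Lemmas 1–3 already give an $\Omega(1/\log d)$ approximation. To reach the sharp constant we will tolerate an additive error, measured by

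$$\nu=\|Q\|_1/d .$$

The second candidate of the algorithm earns a constant fraction of this quantity.

**Lemma 4** $\ \mathbf E[Q(U_2)]\ge10^{-4}\,\nu$.

**Proof:** Over the hereditary set $\{0\preceq C\preceq I/d\}$, the function $\operatorname{tr}(QC)$ is maximized by $P_+/d$. Since $\operatorname{tr}Q=0$, the maximum is $\nu/2$. Lemma 1(b) gives $\mathbf{Pr}[\|\tilde G\|>7]\le1/8$, so Lemma 2 gives $\mathbf E[Q(\tilde A)]\ge\nu/196$. By Lemma 3, $\mathbf E[Q(U_2)]\ge\nu/6272$. □

The matrix $A$ of step 2 may have norm close to $1$, but it is small on average in each fixed direction. This is enough to make the noise of Möbius rounding close to that of $H$.

**Lemma 5** *Let $A$ be a random matrix with $\|A\|\le1-\eta$, where $0<\eta<1$. Suppose that $\mathbf E[AA^*]\preceq\sigma^2I$ and $\mathbf E[A^*A]\preceq\sigma^2I$, and put $\kappa=14\sigma/\eta^2$. Then Möbius rounding satisfies*

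$$\mathbf E[Q(U)]\ge\mathbf E[Q(A)]-(2\kappa+\kappa^2)\,\nu .$$

**Proof:** Write $U=A+H+F$. Expanding the inverse in (5) expresses $U-A$ as a convergent sum of terms that are homogeneous of positive degree in $H$. The law of $H$ is invariant under phases, so $\mathbf E[H\mid A]=\mathbf E[F\mid A]=0$. Hence

$$\mathbf E[Q(U)]=\mathbf E[Q(A)]+\mathbf E[Q(H+F)].\tag{6}$$

We claim that $F$ has covariance at most $\kappa^2I/d$. For fixed $A$, the derivative of $F$ with respect to $H$ in the direction $Z$ is $S_1ZS_2-Z$, where

$$S_1=D_1(I+HA^*)^{-1},\qquad S_2=(I+A^*H)^{-1}D_2 .$$

Fix $B$ with $\|B\|_F=1$. The real and imaginary parts of $\langle B,F\rangle$ each have gradient of length at most $\gamma=\|S_1^*BS_2^*-B\|_F$. We have

$$S_1^*BS_2^*-B=(S_1-I)^*BS_2^*+B(S_2-I)^*,$$

and

$$S_1-I=(D_1-I-HA^*)(I+HA^*)^{-1},\qquad S_2-I=(I+A^*H)^{-1}(D_2-I-A^*H).$$

Both inverses, and also $S_2$, have norm at most $1/\eta$. Consequently

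$$\gamma\le\eta^{-2}\Big(\|(I-D_1)B\|_F+\|AH^*B\|_F+\|B(I-D_2)\|_F+\|BH^*A\|_F\Big).$$

Now $(I-D_1)^2\preceq AA^*$ and $(I-D_2)^2\preceq A^*A$, and $A$ is independent of $H$. So each of the four norms has mean square at most $\sigma^2$, and $\mathbf E[\gamma^2]\le16\sigma^2/\eta^4$.

For every smooth real function $f$ on the unitary group with the Frobenius metric, Haar measure satisfies the Poincaré inequality

$$\mathbf{Var}[f]\le\frac6d\,\mathbf E\|\nabla f\|^2 .$$

This follows from the logarithmic Sobolev inequality in [14]. Apply it, for each $A$, to the real and imaginary parts of $\langle B,F\rangle$, and then average over $A$. We obtain

$$\mathbf E|\langle B,F\rangle|^2\le\frac{12}{d}\cdot\frac{16\sigma^2}{\eta^4}\le\frac{\kappa^2}{d},$$

which proves the claim.

Since $\mathbf E|\langle B,H\rangle|^2=1/d$, Cauchy–Schwarz shows that $\mathbf E|\langle B,H+F\rangle|^2$ is within $(2\kappa+\kappa^2)/d$ of $1/d$. Sum over an orthonormal eigenbasis of $Q$, weighting by the eigenvalues, and use $\operatorname{tr}Q=0$. This gives $|\mathbf E[Q(H+F)]|\le(2\kappa+\kappa^2)\nu$, and (6) completes the proof. □

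Theorem 1 is a combination of these estimates.

**Proof:** By Lemma 1(a), $\mathbf{Pr}[\|G\|>T]\le\delta$ for some $\delta=O(1/\ln^2d)$. Lemma 2 gives

$$\mathbf E[Q(A)]\ge(1-\eta)^2(1-\sqrt{2\delta})\,\frac{\mathsf{SDP}}{T^2}=(1-o(1))\,\frac{\mathsf{SDP}}{\ln d}.$$

Lemma 5 applies with $\sigma=1/T$, so $\kappa=14\,T^{-1/3}=o(1)$. Let $\mathsf{ALG}$ be the expected gain of the output. It is at least $\mathbf E[Q(U_1)]$, and Lemma 4 shows that $\nu\le10^4\,\mathsf{ALG}$. Hence

$$\big(1+10^4(2\kappa+\kappa^2)\big)\,\mathsf{ALG}\ge(1-o(1))\,\frac{\mathsf{SDP}}{\ln d}.\qquad\square$$

## 3. Observations

### 3.1. The relationship with MAXQP

A real symmetric matrix $(a_{ij})$ with zero diagonal defines a Hermitian form $Q(X)=\sum a_{ij}\overline{X_{ii}}X_{jj}$, whose Haar average is zero. Diagonal sign matrices show that its optimal gain is at least the MAXQP optimum. Splitting the diagonal of $U$ into real and imaginary parts shows that it is at most twice that optimum.

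Minzer and Zheng [17] proved that approximating MAXQP within $(\log n)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions. The same therefore holds for MAXUQP, with $d$ in place of $n$.

Our gap example is also diagonal. It follows the commutative constructions of [20, 12, 1], with attention to the leading constant.

**Lemma 6** *For each $d$ there is a complex matrix $V$ with $d$ rows, all of unit length, that has the following property. If $\beta\ge0$ and $z$ is a random vector with all $|z_i|\le1$ such that*

$$\beta VV^*\preceq\mathbf E[zz^*]\preceq\beta VV^*+\tfrac2dI,$$

*then $\beta\le(1+o(1))/\ln d$. The $o(1)$ term depends only on $d$.*

**Proof:** Fix $\varepsilon\in(0,1)$ and let $d$ be large. Put $r=\lceil\ln^2d\rceil$ and $\tau=(1-\varepsilon)(\ln d)/r$. Draw the rows of $V$ independently and uniformly from the unit sphere of $\mathbb C^r$. For a fixed unit vector $\xi$,

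$$\mathbf{Pr}\big[|(V\xi)_i|^2\ge\tau\big]=(1-\tau)^{r-1}\ge d^{-1+\varepsilon/2}.$$

By the Chernoff bound, this event occurs for at least $m=d^{\varepsilon/2}/2$ indices $i$, except with probability at most $\exp(-d^{\varepsilon/2}/8)$.

The sphere has an $\varepsilon\sqrt\tau$-net of size $\exp(O(\ln^3d))$. By a union bound over this net, we can fix $V$ so that every $\xi\in\mathbb C^r$ has at least $m$ indices with

$$|(V\xi)_i|\ge a\|\xi\|,\qquad\text{where } a=(1-\varepsilon)\sqrt\tau .$$

In particular, $V$ is injective.

Write $z=V\xi+w$, with $w$ orthogonal to the range of $V$. Since $\xi=(V^*V)^{-1}V^*z$, the lower bound on $\mathbf E[zz^*]$ gives $\mathbf E\|\xi\|^2\ge\beta r$. The upper bound gives $\mathbf E\|w\|^2\le2$.

At least $m$ indices satisfy $|w_i|\ge a\|\xi\|-1$, so $a\|\xi\|\le1+\|w\|/\sqrt m$. Taking root mean squares,

$$\sqrt{(1-\varepsilon)^3\beta\ln d}=a\sqrt{\beta r}\le1+\sqrt{2/m}.$$

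The lemma follows on letting $\varepsilon$ tend to zero slowly with $d$. □

### 3.2. Several matrices of any dimension

To remove the dependence on $d$, we discard only the large singular values of $G$. Truncations of this kind are standard in proofs of the noncommutative Grothendieck inequality; see [18].

**Lemma 7** *Let $G=\sum g_kK_k$, where $\{K_k\}$ is a subunital family of any dimension and the $g_k$ are independent standard real Gaussians. For $t>0$, write $G=G'+G''$, where $G'$ keeps the singular values that are at most $\sqrt t$. Then $\mathbf E[G''G''^*]$ and $\mathbf E[G''^*G'']$ are at most $\varepsilon^2I$, where $\varepsilon=3e^{-t/16}$.*

**Proof:** Wick's formula now has $(2q-1)!!$ matchings. The argument in Lemma 1(a) bounds each term by $1$ in norm, so $\mathbf E[e^{GG^*/4}]\preceq\sqrt2\,I$. Apply the inequality

$$x\,\mathbf 1[x>t]\le3e^{-t/8}e^{x/4}\qquad(x\ge0)$$

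to the eigenvalues of $GG^*$. The second bound follows in the same way from $G^*$. □

Let $\Gamma$ be a simple graph on $n$ vertices with at least one edge. Let $\vartheta\in[2,n]$ be the Lovász number of its complement, so that there are real unit vectors with $w_i\cdot w_j=-1/(\vartheta-1)$ on every edge. Given real-bilinear, real-valued forms $u_{ij}$, consider maximizing

$$q(U_1,\dots,U_n)=\sum_{ij\in\Gamma}u_{ij}(U_i,U_j)\tag{7}$$

over orthogonal matrices, or over unitary matrices. Relax (7) by maximizing $\mathbf E[q(X)]$ over random tuples with $\mathbf E[X_iX_i^*]\preceq I$ and $\mathbf E[X_i^*X_i]\preceq I$. This is a semidefinite program in the second moments of the real coordinates of $X$. Call its value $S$.

**Theorem 2** *For matrices of any dimension, a randomized polynomial-time algorithm finds a solution to (7) with expected value at least $S/(32\ln(18\vartheta))$.*

For signs, the $O(\log\vartheta)$ bound is due to Alon, Makarychev, Makarychev and Naor [1], and we borrow their use of the vectors $w_i$.

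**Proof:** Take a feasible tuple $X$. Multiply each $X_i$ by $w_i\cdot g$, where $g$ is an independent standard real Gaussian vector. The result is feasible and has value $-\mathbf E[q(X)]/(\vartheta-1)$. So all feasible values lie in $[-(\vartheta-1)S,\,S]$.

Let $G$ be a Gaussian tuple whose real coordinates have optimal second moments. Apply Lemma 7 to each $G_i$ with $t=16\ln(18\vartheta)$, so that $\varepsilon=1/(6\vartheta)$. The tuples $Y=G''/\varepsilon$ and $(G\pm Y)/2$ are feasible, and

$$q(G')=q(G)-2\varepsilon\Big[q\big(\tfrac{G+Y}2\big)-q\big(\tfrac{G-Y}2\big)\Big]+\varepsilon^2q(Y).$$

Therefore $\mathbf E[q(G')]\ge(1-3\varepsilon\vartheta)S=S/2$.

Each $G_i'/\sqrt t$ is a contraction. In its singular value decomposition, replace each singular value by an independent random sign with that mean. This produces an orthogonal or unitary matrix. It preserves the expected value of (7), because each term involves two different matrices. The expected value is thus at least $S/(2t)$. □

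## 4. Birkhoff's theorem for noisy channels

We pass from rounding to mixtures by duality, as Charikar and Wirth did for correlated signs.

**Lemma 8** *Let $\Phi$ be a unital channel. Then $\Phi_p$ is mixed-unitary if and only if $p\,Q(\Phi)\le\max_UQ(U)$ for every balanced $Q$.*

**Proof:** The mixed-unitary channels form a compact convex set. So $\Phi_p$ belongs to it if and only if $Q(\Phi_p)\le\max_UQ(U)$ for every Hermitian $Q$. Replacing $Q$ by $Q\circ\Pi$ subtracts $Q(\Delta)$ from both sides. For balanced $Q$, the left side is $p\,Q(\Phi)$. □

**Theorem 3** *The largest $p$ such that $p\Phi+(1-p)\Delta$ is mixed-unitary for every unital channel $\Phi$ on $M_d$ satisfies*

$$p(d)=\frac{1+o(1)}{\ln d}\qquad\text{as } d\to\infty .$$

**Proof:** For balanced $Q$ we have $Q(\Phi)\le\mathsf{SDP}$. The lower bound now follows from Theorem 1 and Lemma 8.

For the upper bound, take $V$ from Lemma 6. Let $K_k$ be the diagonal matrix whose diagonal is column $k$ of $V$. The rows of $V$ are unit vectors, so $\Phi^V=\sum_k\mathrm{Ad}_{K_k}$ is a unital channel.

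Suppose that $\Phi^V_p=\mathbf E[\mathrm{Ad}_U]$, and let $z$ be the diagonal of $U$. Comparing the $(i,j)$ entries of the images of $e_ie_j^*$ gives

$$\mathbf E[zz^*]=p\,VV^*+\frac{1-p}{d}\,I.\tag{8}$$

Since all $|z_i|\le1$, Lemma 6 shows that $p\le(1+o(1))/\ln d$. □

By Lemma 8, this also determines the integrality gap of (2). In particular, the constant in Theorem 1 cannot be improved.

For an individual channel, the logarithm can be replaced by the squared norm of its Gaussian matrix.

**Lemma 9** *Let $\Phi$ be a unital channel on $M_d$ with $d\ge10$, and let $G$ be Gaussian with covariance $C_\Phi$. If $T\ge1$ and $\mathbf{Pr}[\|G\|>T]\le1/8$, then $\Phi_p$ is mixed-unitary for all $p\le1/(64T^2)$.*

**Proof:** By Anderson's inequality [2], decreasing the covariance of a centered Gaussian cannot decrease the probability of a symmetric convex set. So the tail bound holds throughout the hereditary set $\{0\preceq C\preceq C_\Phi\}$. For balanced $Q$, Lemmas 2 and 3 give

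$$\max_UQ(U)\ge\frac{\max\{Q(\Phi),0\}}{64T^2}.$$

Now apply Lemma 8. □

Taking $T^2=4\ln d$ in Lemma 1(a) gives the explicit bound $p(d)\ge1/(256\ln d)$ for all $d\ge10$. Near $\Delta$, a constant $T$ suffices.

**Theorem 4** *Let $d\ge10$. Every unital channel $\Psi$ on $M_d$ with $\|C_\Psi-I/d\|\le10^{-4}/d$ is mixed-unitary.*

**Proof:** The map $\Phi=\Delta+10^4(\Psi-\Delta)$ is unital and trace-preserving, and $0\preceq C_\Phi\preceq2I/d$. So it is a unital channel, and $\Psi=\Phi_p$ with $p=10^{-4}$. By Lemma 1(b), Lemma 9 applies with $T=7\sqrt2$. Finally, $64T^2=6272<10^4$. □

Above the threshold of Theorem 3, $\Phi_p$ remains very close to a mixed-unitary channel when $p$ is small. We measure distance in the diamond norm $\|\Psi\|_\diamond$, which is the norm of $\Psi\otimes\mathrm{id}$ from trace norm to trace norm.

**Theorem 5** *Let $d\ge10$ and $0<p\le1$. For every unital channel $\Phi$ on $M_d$, the channel $\Phi_p$ is within diamond distance $24p\,e^{-1/(512p)}$ of a mixed-unitary channel. Conversely, for every sufficiently small $p$, there are $d$ and $\Phi$ for which this distance is at least $e^{-5/p}$.*

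**Proof:** Write $\Phi=\sum\mathrm{Ad}_{K_k}$, and apply Lemma 7 with $t=1/(32p)$. Put $\Psi=\mathbf E[\mathrm{Ad}_{G'}]$. Then

$$(\Phi-\Psi)(\rho)=\mathbf E[G''\rho\,G^*+G'\rho\,G''^*].$$

We have $G'^*G'\preceq G^*G$ and $\mathbf E[G^*G]=I$. Evaluating on rank-one inputs and using Cauchy–Schwarz therefore gives $\|\Phi-\Psi\|_\diamond\le2\varepsilon$.

Apply corner rounding to the contraction $G'/\sqrt{32c_dt}$. By Lemma 3, this produces the mixed-unitary channel $\Delta+p\,\Pi(\Psi)$. Since $\Phi_p=\Delta+p\,\Pi(\Phi)$ and $\|\mathrm{id}-\Delta\|_\diamond\le2$, its distance from $\Phi_p$ is at most

$$8p\varepsilon=24p\,e^{-1/(512p)}.$$

For the converse, take $d=\lceil e^{2/p}\rceil$ and $\Phi=\Phi^V$. Suppose that a mixed-unitary channel lies within $1/(2d^2)$ of $\Phi_p$. Then (8) holds up to an error of $1/(2d^2)$ in each entry, and so up to $1/(2d)$ in operator norm. For $p\le1/2$, Lemma 6 applies with $\beta=p$. For small $p$ this contradicts $p\ge2/\ln d$. So the distance exceeds $1/(2d^2)$, which is at least $e^{-5/p}$ for small $p$. □

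Lastly, we let the randomness be partly quantum. A channel is *realizable with a bath of dimension $s$* if it is a convex combination of channels

$$\rho\mapsto\operatorname{tr}_2\big[U(\rho\otimes I/s)U^*\big],$$

where $U$ is a unitary on $\mathbb C^d\otimes\mathbb C^s$ and $\operatorname{tr}_2$ traces out the second factor. Such channels are factorizable in the sense studied by Haagerup and Musat [9].

Let $p(d,s)$ be the largest $p\le1$ for which $\Phi_p$ is realizable in this way for every unital channel $\Phi$ on $M_d$. Thus $p(d,1)=p(d)$. The next result parallels the rank-constrained Grothendieck inequalities of [4].

**Theorem 6** *For $d\ge10$ and $s\ge1$, we have $p(d,s)=\Theta(\min\{1,s/\ln d\})$, with absolute constants.*

**Proof:** For the lower bound, write $\Phi=\sum\mathrm{Ad}_{K_k}$ and let $\Delta_s$ be the completely depolarizing channel on $M_s$. The Gaussian matrix of $\Phi\otimes\Delta_s$ is $G=\sum_kK_k\otimes Y_k$. Here the $Y_k$ are independent copies of an $s\times s$ Gaussian matrix $Y$ with covariance $I/s$.

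We estimate its moments as in [10]. The Wick term of $\mathbf E[(GG^*)^q]$ for a matching $\pi$ factors as $K_\pi\otimes E_\pi$. As in Lemma 1(a), $\|K_\pi\|\le1$. The matrix $E_\pi$ is the corresponding Wick term of $\mathbf E[(YY^*)^q]$, and its entries are nonnegative. Therefore

$$\mathbf E\|G\|^{2q}\le d\sum_\pi\operatorname{tr}E_\pi\le ds\,\mathbf E\|Y\|^{2q}\le ds\,(36+4q/s)^q .$$

The last step uses Lemma 1(b), by which $\|Y\|^2$ is stochastically dominated by $36+4\zeta/s$ for a standard exponential variable $\zeta$.

Take $q=\lceil\ln(8ds)\rceil$ and $T^2=e(36+4q/s)$, so that $T^2=O(1+(\ln d)/s)$. Markov's inequality gives $\mathbf{Pr}[\|G\|>T]\le1/8$. By Lemma 9, with $p=1/(64T^2)$, the channel

$$(\Phi\otimes\Delta_s)_p=\Phi_p\otimes\Delta_s$$

is mixed-unitary on $M_{ds}$. Supplying $I/s$ as the second input and tracing out the second output realizes $\Phi_p$.

For the upper bound, view a unitary on $\mathbb C^d\otimes\mathbb C^s$ as an $s\times s$ array of blocks $U_{ab}\in M_d$. Each block is a contraction, and the channel defined by $U$ is $\frac1s\sum_{a,b}\mathrm{Ad}_{U_{ab}}$. So a realizable channel equals $s\,\mathbf E[\mathrm{Ad}_A]$ for some random contraction $A$.

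If that channel is $\Phi^V_p$, then the diagonal $z$ of $A$ satisfies (8) with the right side divided by $s$. Lemma 6 gives $p\le(1+o(1))\,s/\ln d$, uniformly in $s$. Together with $p\le1$, this is the claimed upper bound. □

## 5. Open problems

Theorem 1 covers Hermitian forms on the unitary group. We have not proved its analogue for a single real orthogonal matrix. In that case the second moments have two relevant irreducible components, and corner rounding need not scale them equally.

The relative error in our lower bound for $p(d)$ is $O((\ln d)^{-1/6})$, with a large constant. The true second-order term is unknown to us. So is the limiting value of $p(d,s)$ when $s$ is proportional to $\ln d$.

Finally, our noise depolarizes the whole system at once. Suppose instead that each of $N$ qubits is depolarized independently after a unital channel has acted. Is there a noise rate below $1$, independent of $N$, that always makes the result mixed-unitary?
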